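# Replay Reverses Fictitious Play: When Trajectory Balance Converges in Incomplete Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Information Flow Networks (IFlowNets) learn both strategies of a zero-sum game by fitting one trajectory balance (TB) regression to a replay buffer of their own games. With hidden information this regression generally has no exact solution, so the fit depends on the buffer that it goes on to fill. We determine when this loop converges, for tabular policies refitted on all past games. It converges almost surely for every utility function if and only if the game has perfect information and chance affects only the final payoff. Two obstructions account for all other game trees. First, an equilibrium at which a player can suffer more than one nat of bad luck is a saddle point of its own TB loss. As a result, training on Kuhn poker converges with probability zero. Second, in generic $2\times2$ games with a mixed equilibrium, the loss is convex, but the reciprocal buffer frequencies follow a smoothed fictitious play *backwards in time*. At large reward scales, every iterate can then remain exploitable by a constant.

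## 1 Introduction

Generative flow networks can be trained off-policy because their loss can vanish on all trajectories at once, which makes its minimizer independent of the training distribution (Malkin et al., 2022). Jiralerspong et al. (2024) proved that the TB objective of Adversarial Flow Networks (AFlowNets) has this property in deterministic zero-sum games of perfect information. They also noted that unsatisfiable constraints make the optimum depend on the training policy. Artman, Di and Perkins (2026) carried the objective over to information states and trained it from an online replay buffer. In that setting there are usually more constraints than parameters, so the fit and the buffer feed back into each other. We ask: *on which game trees does this feedback settle down?*

Earlier results suggest that it should do so often. On-policy TB gradients are entropy-regularized policy gradients (Malkin et al., 2023; Tiapkin et al., 2024). The regularized game has a unique equilibrium, which regularized leader dynamics find (Perolat et al., 2021). Responding smoothly to all past play converges in every zero-sum matrix game (Hofbauer and Sandholm, 2002). None of these results covers a joint regression on replayed games, and to our knowledge its dynamics have not been studied (see Appendix A). We make three contributions.

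1. We classify all finite game trees with perfect recall. Replay training converges for every utility function exactly on the trees that AFlowNets already cover, allowing for noisy payoffs.
2. We identify the only possible limit and two obstructions to reaching it. We prove that every other tree admits one of them.
3. We prove almost sure non-convergence on Kuhn poker, for the reward $\exp(u)$ specified by Artman et al. and for every sharper reward.

## 2 Background & Notation

We consider finite two-player zero-sum games with perfect recall. A *tree* specifies everything except the utility $u:\mathcal Z\to\mathbb R$ of Player 1, where $\mathcal Z$ is the set of terminal histories, or *plays*. Chance probabilities are positive, and each information state (*infostate*) $I$ has $|\mathcal A(I)|\ge2$ actions. We identify $I$ with the set of plays that visit it, and write $Ia$ for the plays that choose $a$ there. Let $\chi_I=1$ if $I$ belongs to Player 1 and $\chi_I=-1$ otherwise.

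A profile $\pi$ induces a law $P^\pi$ on plays, with expectation $\mathbb E_\pi$. Its exploitability is
$$\mathrm{gap}(\pi)=\max_{\pi_1'}\mathbb E_{\pi_1',\pi_2}u-\min_{\pi_2'}\mathbb E_{\pi_1,\pi_2'}u .$$
The branching factor $B_i(z)$ is the product of $|\mathcal A(I)|$ over Player $i$'s infostates on $z$. Put $b=\max\log B_1+\max\log B_2$.

The *record* of a history is the list of pairs $(I,a)$ chosen along it by the two players. A tree is **transparent** if, for each infostate $J$, all histories in $J$ have the same record, and every play whose record begins with that list visits $J$. The records then form a perfect-information tree without chance, and chance only randomizes the final payoff.

### 2.1 Review of Trajectory Balance & Replay

The parameters are $\theta=(\log Z,\pi)$, with $\pi$ fully mixed. In logit coordinates $\theta\in\mathbb R^d$, where $d=1+\sum_I(|\mathcal A(I)|-1)$. Let $k_I=\log(|\mathcal A(I)|\,\pi(a|I))$ on $Ia$, and $k_I=0$ off $I$. For the reward $\exp(\lambda u)$ with $\lambda>0$, the branch-adjusted TB residual and loss are
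$$\delta_\theta=\varphi_\theta-\lambda u,\qquad \varphi_\theta=\log Z+\sum_I\chi_Ik_I,\qquad \mathcal L_\mu(\theta)=\mathbb E_\mu[\delta_\theta^2].$$
At $\lambda=1$, $\delta_\theta$ is the log-ratio of Artman et al. We square it as in Jiralerspong et al.

**Replay training** starts from a buffer of $t_0$ plays that contains each play at least once. When the buffer has $t$ plays, with frequencies $\mu_t$, we choose any local minimizer $\theta_t=(\log Z_t,\pi_t)$ of $\mathcal L_{\mu_t}$. We then append one play drawn from $P^{\pi_t}$. Minimizers exist by Appendix B.1. Training *converges* if $\pi_t$ has a limit, which need not be fully mixed.

## 3 Methodology

Our main result is the following.

**Theorem 1** (*Replay Training Converges Exactly on Transparent Trees*). Fix a tree and $\lambda>0$.

1. If the tree is transparent, replay training converges almost surely for every utility function and every initial buffer.
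2. Otherwise there is a utility function for which, from every initial buffer, it fails to converge with positive probability.

(See Appendix B.5 for the proof.)

We first identify the candidate limit. Call $\theta$ *self-consistent* if it is a stationary point of $\mathcal L_\mu$ with $\mu$ held fixed at $P^\pi$. Write
$$g_\pi=\lambda u-\sum_I\chi_Ik_I,\qquad \mathcal J(\pi)=\mathbb E_\pi g_\pi .$$
The next lemma combines known facts (see Appendix A).

**Lemma 2** (*The Self-Consistent Point Is the Regularized Equilibrium*). There is exactly one self-consistent $\theta^*=(\log Z^*,\pi^*)$. The profile $\pi^*$ is an equilibrium of the zero-sum objective $\mathcal J$, with value $\log Z^*$, and $\mathrm{gap}(\pi^*)\le b/\lambda$. (See Appendix B.1.)

### 3.1 Two Obstructions to Convergence

**Obstruction #1: Bad Luck.** Define the *luck* of an infostate by
$$\ell(I)=\chi_I\big(\mathbb E_{\pi^*}[g_{\pi^*}\mid I]-\log Z^*\big).$$
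It measures how much better off the acting player is at $I$ than at the start of the game. The single constant $\log Z$ cannot explain this difference. At an unlucky infostate, the regression can explain part of it by assigning low probability to actions that are common in the buffer.

**Theorem 3** (*One Nat of Bad Luck Prevents Convergence*). Almost surely, if replay training converges, then its limit is $\pi^*$. If $\ell(I)<-1$ for some $I$, then it converges with probability zero. (See Appendix B.2.)

**Obstruction #2: Time Reversal.** In a matrix game there is no luck, and TB is a linear regression. However, a buffer filled by changing policies correlates the players' actions, and this confounds the regression.

After relabeling actions, a $2\times2$ game with a unique, fully mixed equilibrium $(x^*,y^*)$ has the form
$$u(i,j)=u_0+\kappa(i-x^*)(j-y^*),\qquad i,j\in\{0,1\},\quad\kappa>0. \tag{1}$$
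Let $p_{ij}\propto1/\mu_{ij}$ be the normalized reciprocal buffer frequencies. After a change of clock, the mean dynamics of replay are exactly
$$\dot p=p-\nu(p),$$
where $\nu$ is a smoothed best response in an auxiliary symmetric zero-sum game. Continuous-time fictitious play has the opposite sign.

**Theorem 4** (*Replay Is Repelled from Mixed Equilibria*). In (1), suppose $x^*\ne y^*$ and $x^*+y^*\ne1$. Put $\gamma=\kappa\min(x^*,1-x^*)\min(y^*,1-y^*)$. Let $\mu^\circ$ be any full-support distribution whose fitted profile is not uniform. The uniform distribution is one such $\mu^\circ$. For every sufficiently large $\lambda$, there are a constant $C$ and a neighborhood of $\mu^\circ$ such that, if $\mu_{t_0}$ lies in this neighborhood,
$$\Pr\big[\mathrm{gap}(\pi_t)\ge\gamma/2\text{ for all }t\ge t_0\big]\ge1-C/t_0 .$$
From an arbitrary initial buffer, $\mathrm{gap}(\pi_t)\ge\gamma/2$ holds for all large $t$ with positive probability. (See Appendix B.3.)

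Thus a long warm-up with uniformly random play makes failure nearly certain. Logit fictitious play with the same $\lambda$ converges almost surely to $\pi^*$ (Hofbauer and Sandholm, 2002), whose gap is at most $(\log4)/\lambda$.

### 3.2 Every Other Tree Admits an Obstruction

Let $V$ be the span of the constants and the indicators $\mathbf 1_{Ia}$. We always have $\dim V\ge d$, and we call the tree *flat* if equality holds. Non-flat trees admit Obstruction #1.

For flat trees, let $\sigma_i(z)$ be the list of Player $i$'s own moves on $z$. Form the bipartite graph whose edges are the pairs $(\sigma_1(z),\sigma_2(z))$. We call its components *blocks*, and its two kinds of vertices *rows* and *columns*.

**Lemma 5** (*Flat Trees Decompose into Matrix Games*). In a flat tree under uniform play, $\sigma_1$ and $\sigma_2$ are independent given the block. In particular, each block is a full rectangle. If no block has at least two rows and two columns, the tree is transparent. (See Appendix B.4.)

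A flat tree that is not transparent therefore contains a $2\times2$ game, in which we can place Obstruction #2.

### 3.3 Gradient Training

Obstruction #1 also affects gradient training. Consider a buffer that forgets at unit rate and a learning speed $\eta>0$:
$$\dot\theta=-\tfrac\eta2\nabla_\theta\mathcal L_\mu(\theta),\qquad\dot\mu=P^\pi-\mu. \tag{2}$$

**Proposition 6** (*Local Stability Depends on Buffer Turnover*). In every game, the unique rest point of (2) is locally exponentially stable for all small $\eta$. If some $\ell(I)<-1$, it is linearly unstable for all large $\eta$. (See Appendix B.6.)

## 4 Application to a Benchmark

**Kuhn Poker.** Each player antes one chip and receives a different card from $\{\mathsf J,\mathsf Q,\mathsf K\}$. Player 1 checks or bets one chip. After a check, Player 2 checks or bets. A player facing a bet folds or calls. Theorem 1 allows us to choose the utilities, but here the standard ones already cause failure.

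**Theorem 7** (*Replay Training Does Not Converge on Kuhn Poker*). For every $\lambda\ge1$, Player 1's first infostate with the Jack has luck below $-1$. Hence replay training converges with probability zero, from every initial buffer and for every choice of local minimizers. (See Appendix B.7.)

## 5 Discussion & Conclusion

On transparent trees, replay does not change what TB learns. On every other tree it can prevent convergence, although the regularized equilibrium is always locally stable under gradient training with sufficiently fresh data. Letting $Z$ depend on the deal would remove the particular bad luck used in Theorem 7. It would have no effect on Theorem 4, where there is no chance.

Our global results concern tabular policies fitted to a growing buffer. They do not contradict the experiments of Artman et al., which train neural policies for a fixed number of steps. Theorem 7 does not quantify exploitability. Theorem 4 leaves open unbiased matching pennies and weighted rock-paper-scissors.

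## Appendix A: Regularized Equilibria & Misspecified Learning

The objective $\mathcal J$ is the regularized game of Perolat et al. (2021) with a uniform reference policy. They proved that its equilibrium is unique, and Sokota et al. (2023) bounded its exploitability. Lemma 2 combines these facts with the on-policy gradient identity of Malkin et al. (2023) and Tiapkin et al. (2024). We include a proof because we need its intermediate steps.

Replay training fits a misspecified model to data that the model itself generates. A parameter that minimizes its own loss is analogous to a Berk–Nash equilibrium (Esponda and Pouzo, 2016). Nyarko (1991) showed that misspecified learners can cycle, and Esponda et al. (2021) studied them through action frequencies. Those works treat Bayesian decision makers, and do not give the luck threshold, the time reversal or a classification of trees.

We also use two standard tools. One is the exponential decay of the duality gap under best-response dynamics (Harris, 1998; Hofbauer and Sorin, 2006). The other is the trapping of stochastic approximations near attractors (Benaïm, 1999). We prove the versions that we need.

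## Appendix B: Technical Appendices

### B.1 Scores and the Self-Consistent Point

A *score at $I$* is a function that vanishes off $I$ and equals $s(a)$ on $Ia$, where $\sum_a\pi(a|I)s(a)=0$. Let $S_I$ be the space of these functions.

**(O)** *A nonempty product of scores at distinct infostates has mean zero under $P^\pi$.*

To see this, condition on the history at which the last of these infostates is visited. The other factors are then fixed, and the last has mean zero.

Consequently $\mathcal T_\pi=\mathbb R\mathbf 1\oplus\bigoplus_IS_I\subseteq V$ is an orthogonal sum in $L^2(P^\pi)$, of dimension $d$. It is the image of the derivative of $\theta\mapsto\varphi_\theta$. Thus $\theta$ is stationary for $\mathcal L_\mu$ exactly when $\delta_\theta\perp\mathcal T_\pi$ in $L^2(\mu)$, that is,
$$\mathbb E_\mu\delta_\theta=0,\qquad\mathbb E_\mu[\delta_\theta\mathbf 1_{Ia}]=\pi(a|I)\,\mathbb E_\mu[\delta_\theta\mathbf 1_I]\quad\text{for all }I,a. \tag{3}$$

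**Proof of Lemma 2.** We have $\delta_\theta=\log Z-g_\pi$. So self-consistency says that $\log Z=\mathcal J(\pi)$ and that $\mathbb E_\pi[g_\pi\mid Ia]$ does not depend on $a$. Moves before $I$ have the same conditional law for every $a$. The second condition is therefore
$$\pi(a|I)\propto e^{\chi_IQ_\pi(I,a)},\qquad Q_\pi(I,a)=\mathbb E_\pi\Big[\lambda u-\sum_{J\text{ after }I}\chi_Jk_J\ \Big|\ Ia\Big]. \tag{4}$$
On arrival at $J$, the conditional mean of $k_J$ lies in $[0,\log|\mathcal A(J)|]$. Hence
$$|Q_\pi(I,a)|,\ |\mathcal J(\pi)|\le\lambda\|u\|_\infty+b. \tag{5}$$
The right side of (4) thus maps fully mixed profiles continuously into a compact convex set of fully mixed profiles. Brouwer's theorem gives a self-consistent $\theta^*$.

For any $\pi_1$, telescope the likelihood ratio $P^{\pi_1,\pi_2^*}/P^{\pi^*}$ over Player 1's moves. By perfect recall, the increment at $I$ is a constant times the score $\pi_1(a|I)/\pi_1^*(a|I)-1$. So the ratio lies in $\mathcal T_{\pi^*}$, and $\mathbb E_{\pi_1,\pi_2^*}\delta_{\theta^*}=0$. The same holds for Player 2. It follows that
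$$\begin{aligned}\mathcal J(\pi_1,\pi_2^*)&=\log Z^*-\mathrm{KL}(P^{\pi_1,\pi_2^*}\|P^{\pi^*}),\\ \mathcal J(\pi_1^*,\pi_2)&=\log Z^*+\mathrm{KL}(P^{\pi_1^*,\pi_2}\|P^{\pi^*}).\end{aligned} \tag{6}$$
Thus $\pi^*$ is an equilibrium of $\mathcal J$. If $\pi$ is also self-consistent, then
$$\mathcal J(\pi^*)\ge\mathcal J(\pi_1,\pi_2^*)\ge\mathcal J(\pi)\ge\mathcal J(\pi_1^*,\pi_2)\ge\mathcal J(\pi^*),$$
so (6) forces $\pi=\pi^*$. Finally, (6) gives $\lambda\mathbb E_{\pi_1,\pi_2^*}u\le\log Z^*+\max\log B_1$ and $\lambda\mathbb E_{\pi_1^*,\pi_2}u\ge\log Z^*-\max\log B_2$. These bound the gap. ∎

Every $\theta$ is self-consistent for the utility $\lambda u=\varphi_\theta$. So $\theta\mapsto\varphi_\theta$ is injective by uniqueness, and proper by (4) and (5). In particular, $\mathcal L_\mu$ has a minimizer whenever $\mu$ has full support.

In a flat tree, $\mathcal T_\pi=V$ for all $\pi$. If $\lambda u\in V$, the self-consistent residual is both in $V$ and orthogonal to $V$, so it vanishes. This proves the following.

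**(F)** *In a flat tree, $\theta\mapsto\varphi_\theta$ is a homeomorphism onto $V$. For full-support $\mu$, the only stationary point of $\mathcal L_\mu$ corresponds to the $L^2(\mu)$ projection of $\lambda u$ onto $V$.*

### B.2 Bad Luck Prevents Convergence

**Proof of Theorem 3.** Write $P_t=P^{\pi_t}$ and $A_t(z)=1+\sum_{t_0\le s<t}P_s(z)$. By Lévy's conditional Borel–Cantelli lemma, almost surely the count $t\mu_t(z)$ is bounded if $A_t(z)$ is bounded, and is asymptotic to $A_t(z)$ otherwise. So the two agree up to a random constant factor. Since $\sum_{s<t}P_s(z)/A_s(z)\le2\log A_t(z)$, we get
$$\sum_{s<t}\frac1s\sum_z\frac{P_s(z)}{\mu_s(z)}=O(\log t).$$
Hence
$$P_t\le C\mu_t\quad\text{for infinitely many }t. \tag{7}$$
In this proof, constants $C$ may depend on the sample path but not on $t$.

Suppose that $\pi_t\to\pi_\infty$. The same lemma gives $\mu_t\to P^{\pi_\infty}$.

*Step 1: the limit is fully mixed.* Suppose not, and call $(I,a)$ *rare* if $\pi_\infty(a|I)=0$. Let $\mathcal Z_+$ be the set of plays with a rare move, and $\mathcal Z_1$ the set with exactly one. Then $\varepsilon=\mu_t(\mathcal Z_+)\to0$. Put
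$$\psi=\sum_{(I,a)\text{ rare}}\chi_I\log\pi_t(a|I)\,\mathbf 1_{Ia},$$
and let $\|\cdot\|$ be the norm of $L^2(\mu_t)$.

Given $z\in\mathcal Z_+$, choose $\bar z\in\mathcal Z_1$ that agrees with $z$ through its first rare move. Probabilities of non-rare moves are bounded below, so $P_t(z)\le CP_t(\bar z)$ for all $t$. Thus $\mu_t(z)\le C\mu_t(\bar z)$, and $\varepsilon\le C\mu_t(\mathcal Z_1)$. Since $|\psi|\to\infty$ on $\mathcal Z_1$,
$$\|\psi\|^2/\varepsilon\to\infty. \tag{8}$$

Now take a large $t$ satisfying (7), and put $Y=\sqrt\varepsilon\|\psi\|$. Then $\mathbb E_{\mu_t}|\psi|\le Y$ by Cauchy–Schwarz, and $\varepsilon\le Y$ by (8). Write $\delta_{\theta_t}=\psi+\beta$, where $\beta=\log Z_t+O(1)$. The first equation in (3) gives $\|\beta\|_\infty\le C(1+Y)$.

We claim that every rare $(I,a)$, with $w=\pi_t(a|I)$, satisfies $w|\log w|\,\mu_t(I)\le CY$.

- If $I\subseteq\mathcal Z_+$, this follows from $\mu_t(I)\le\varepsilon$.
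- Otherwise some $z\in\mathcal Z_1$ has $(I,a)$ as its rare move. Then $w\le CP_t(z)\le C\mu_t(z)$, so $w|\log w|\le C\mu_t(z)|\psi(z)|\le CY$.

The second equation in (3) now gives
$$|\mathbb E_{\mu_t}[\delta_{\theta_t}\psi]|\le\sum_{(I,a)\text{ rare}}w|\log w|\,\big(Y+\|\beta\|_\infty\mu_t(I)\big)\le C(1+Y)Y .$$
Also $|\mathbb E_{\mu_t}[\beta\psi]|\le C(1+Y)Y$. Therefore $\|\psi\|^2\le C\sqrt\varepsilon\|\psi\|+C\varepsilon\|\psi\|^2$. As $\varepsilon\to0$, this contradicts (8).

*Step 2: the second-order condition.* By Step 1 and (3), $\theta_t$ converges to a self-consistent point, which is $\theta^*$. The Hessians at the local minimizers $\theta_t$ are positive semidefinite. So is their limit, the Hessian of $\mathcal L_{P^{\pi^*}}$ at $\theta^*$.

Move the logits at $I$ in a nonconstant direction $h$, with mean $\bar h$ and variance $\mathrm{Var}(h)$ under $\pi^*(\cdot|I)$. On $Ia$, the first two derivatives of $\delta$ are $\chi_I(h(a)-\bar h)$ and $-\chi_I\mathrm{Var}(h)$. Both vanish off $I$. Since $\mathbb E_{\pi^*}[\delta_{\theta^*}\mid I]=-\chi_I\ell(I)$, the second derivative of the loss is
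$$2P^{\pi^*}(I)\,\mathrm{Var}(h)\,\big(1+\ell(I)\big). \tag{9}$$
Convergence therefore requires $\ell(I)\ge-1$ for every $I$. ∎

### B.3 Replay Runs Fictitious Play Backwards

The first lemma transfers a trapping region from the mean dynamics to the sampled process.

**Lemma 8** (*Trapping*). Let $P$ be a smooth self-map of an open probability simplex, with entries bounded below by a positive constant. Suppose that each new buffer entry has law $P(\mu_t)$. Suppose also that, for some $T>0$, the flow of $\dot\mu=P(\mu)-\mu$ maps a nonempty compact set $\mathcal K$ into its interior at all times in $[T,T+1]$.

For every $\varepsilon>0$ there is $C$ such that, if $\mu_{t_0}\in\mathcal K$, the following holds with probability at least $1-C/t_0$: the sequence $\mu_t$ visits $\mathcal K$ infinitely often, and always stays within $\varepsilon$ of the forward orbits of $\mathcal K$. From any initial buffer, this holds from some time onward with positive probability.

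*Proof.* We have $\mu_{t+1}-\mu_t=(P(\mu_t)-\mu_t+\xi_t)/(t+1)$, where the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|_2^2\le1$. By Doob's inequality, all partial sums of $\sum_{t\ge t_0}\xi_t/(t+1)$ have norm at most $\alpha$, with probability at least $1-1/(\alpha^2t_0)$.

Split the steps into consecutive windows with $\sum1/(t+1)\in[T,T+1]$. Orbits from $\mathcal K$ over a window have a compact neighborhood on which $P$ is Lipschitz. On the event above, Gronwall's inequality shows that a window starting in $\mathcal K$ tracks the flow within $O(\alpha+1/t_0)$. The flow's possible endpoints form a compact subset of the interior of $\mathcal K$. For small $\alpha$ and large $t_0$, the window therefore ends in $\mathcal K$, and we continue by induction. Enlarging $C$ covers small $t_0$.

Finally, every finite sequence of entries has positive probability. So any initial buffer can reach the interior of $\mathcal K$ at an arbitrarily large time. ∎

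**The change of variables.** In game (1), put $\Lambda=\lambda\kappa$. By (F), $\varphi$ is the additive least-squares fit of $\lambda u$. The normal equations say that the matrix $\mu_{ij}(\lambda u-\varphi)_{ij}$ has zero row and column sums. Also $\sum(-1)^{i+j}(\lambda u-\varphi)_{ij}=\Lambda$. Hence
$$(\lambda u-\varphi)_{ij}=(-1)^{i+j}\Lambda p_{ij},\qquad p_{ij}=\frac{1/\mu_{ij}}{\sum_{i'j'}1/\mu_{i'j'}} .$$
Index the four cells by $k=(i,j)$, and put
$$v_k=(i-1+x^*,\ j-1+y^*),\qquad\zeta=\sum_kp_kv_k\in\mathbb R^2 .$$
We use the maximum norm on $\mathbb R^2$. The fitted logits of action 1 for the two players are
$$\varphi_{10}-\varphi_{00}=-\Lambda\zeta_2,\qquad\varphi_{00}-\varphi_{01}=\Lambda\zeta_1. \tag{10}$$
The fitted profile is uniform exactly when $\zeta=0$. For uniform $\mu$, we have $\zeta=(x^*-\frac12,y^*-\frac12)\neq0$.

By (10), the next play has law $P_k\propto\exp(\Lambda\det(\zeta,v_k))$, and $P_k\ge m:=e^{-2\Lambda}/4$. Along $\dot\mu=P-\mu$,
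$$\dot p_k=p_k(\omega-P_k/\mu_k),\qquad\omega=\sum_lp_lP_l/\mu_l\ge m .$$
In a clock $\tau$ that runs at rate $\omega$, this becomes
$$\frac{dp}{d\tau}=p-\nu(p),\qquad\nu_k(p)\propto p_k^2\exp\big(\Lambda\det(\zeta(p),v_k)\big), \tag{11}$$
where $\nu$ is a probability vector. It is a smoothed best response to $p$ for the antisymmetric payoff matrix $(\det(v_l,v_k))_{kl}$. The factor $p_k^2$ matters near the boundary, and the next lemma controls its effect.

**Lemma 9** (*The Reversed Flow Contracts*). Suppose $x^*\ne y^*$ and $x^*+y^*\ne1$. There are $\rho_0>0$ and $C_0\ge1$ with the following property. Let $q$ be a uniform limit, on a compact interval $[0,T']$ and as $\Lambda\to\infty$, of solutions of $\dot q=\nu(q)-q$. If $|\zeta(q(0))|\le\rho_0$, then
$$|\zeta(q(\tau))|\le C_0e^{-\tau}|\zeta(q(0))|\qquad\text{for all }\tau\in[0,T'].$$

*Proof.* The points $v_k$ are the corners of a square. By hypothesis, the origin lies on none of its sides or diagonals. So for each set $A$ of cells, the convex hull of $\{v_k:k\in A\}$ either misses the origin or has it in its interior. In the second case call $A$ *surrounding*, and note that $|A|\ge3$. Choose $\rho_0$ smaller than the distance from the origin to every hull that misses it.

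For surrounding $A$, the function $G_A(\zeta)=\max_{k\in A}\det(\zeta,v_k)$ is positively homogeneous and positive away from the origin. Thus $c_1|\zeta|\le G_A(\zeta)\le c_2|\zeta|$, with $c_1,c_2>0$ independent of $A$.

The limit satisfies $\dot q=\bar\nu-q$, where $\bar\nu$ is a weak-$*$ limit of the vectors $\nu$ along a subsequence. Since $\dot q_k\ge-q_k$, the support of $q$ never shrinks. It is surrounding at time zero, so it stays surrounding and changes at most once.

Consider an open interval on which the support is $A$. For $k\notin A$, we have $\bar\nu_k=\dot q_k+q_k=0$. Now suppose that $\det(\zeta,v_k)<\det(\zeta,v_l)$ at some time, with $l\in A$. Near that time $q_l$ is bounded below, so $\nu_k/\nu_l\to0$ uniformly by (11). Thus $\bar\nu$ is almost everywhere supported on the maximizers in $G_A$.

At almost every time, each maximizer $k$ satisfies $\det(\dot\zeta,v_k)=\dot G_A$, because $G_A-\det(\zeta,v_k)$ is nonnegative and vanishes there. Put $\bar v=\sum_k\bar\nu_kv_k$, so that $\dot\zeta=\bar v-\zeta$. Averaging over $\bar\nu$ gives
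$$\dot G_A=\det(\bar v-\zeta,\bar v)=-\det(\zeta,\bar v)=-G_A .$$
There are at most two such intervals, so $C_0=(c_2/c_1)^2$ works. ∎

**Proof of Theorem 4.** Choose $\rho>0$ below both $\rho_0/2$ and the value of $|\zeta|$ at $\mu^\circ$. Choose $T$ with $2C_0e^{-T}<1$. We claim that, for large $\Lambda$, every solution of (11) with $|\zeta(0)|\ge\rho$ satisfies
$$|\zeta(\tau)|>\frac{\rho}{2C_0}\ \text{ on }[0,T],\qquad|\zeta(\tau)|>2\rho\ \text{ on }[T,2T]. \tag{12}$$

Otherwise there are violations with $\Lambda_n\to\infty$, at times $\tau_n\to\tau$. Run these solutions backwards from $\tau_n$. They extend to $[0,2T]$ and are uniformly Lipschitz, so a subsequence has a uniform limit $q$, with $|\zeta(q(\tau))|\ge\rho$. Lemma 9 bounds this quantity by $\rho/2$ for the first kind of violation, and by $2C_0e^{-T}\rho<\rho$ for the second. This proves (12). Iterating it gives $|\zeta(\tau)|>2\rho$ for all $\tau\ge T$.

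Fix such a $\Lambda$. Take $m'>0$ below $m$ and below all entries of $\mu^\circ$, and set
$$\mathcal K=\{\mu:\ \min_k\mu_k\ge m',\ |\zeta|\ge\rho\}.$$
This is a compact neighborhood of $\mu^\circ$. Since $P_k\ge m$ and $\omega\ge m$, the flow $\dot\mu=P-\mu$ maps $\mathcal K$ into its interior at all times after $T/m$. Lemma 8 then gives $|\zeta|\ge\rho/(4C_0)$ at every iterate, with the probabilities stated in the theorem.

By (10), one player's logit then has absolute value at least $\Lambda\rho/(4C_0)$. If the players choose action 1 with probabilities $x$ and $y$, then
$$\mathrm{gap}\ge\kappa\min(y^*,1-y^*)\,|x-x^*|+\kappa\min(x^*,1-x^*)\,|y-y^*| .$$
For large $\Lambda$, one of $x,y$ is close enough to $\{0,1\}$ that this is at least $\gamma/2$. ∎

For large $\lambda$, the set $\mathcal K$ contains no rest point. The fit at a rest point would be $\pi^*$, whose gap is at most $(\log4)/\lambda$.

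### B.4 The Structure of Flat Trees

**Proof of Lemma 5.** Work under uniform play, and write $\mathcal T$ for $\mathcal T_\pi$.

*Independence.* Let $V_i$ be the space of functions of $\sigma_i$. The event that $\sigma_i$ equals a given list is the event that it begins with that list, minus the disjoint infostates at which Player $i$ can move next. So $V_i$ is spanned by $\mathbf 1$ and Player $i$'s indicators $\mathbf 1_{Ia}$, and $V=V_1+V_2$. The intersection $V_0=V_1\cap V_2$ consists of the functions that are constant on blocks.

Let $S_i\subseteq V_i$ be the sum of Player $i$'s score spaces. Flatness gives the orthogonal decomposition $V=\mathbb R\mathbf 1\oplus S_1\oplus S_2$. Write $f\in V_1$ as $c+s_1+s_2$. Then $s_2=f-c-s_1\in V_0$. If $f\perp V_0$, it follows that $c=0$ and $s_2=0$, so $f\in S_1$. Likewise, every $f'\in V_2$ orthogonal to $V_0$ lies in $S_2$. Hence $f\perp f'$.

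Apply this to the indicators of a row and a column, each centered within their common block. This gives conditional independence.

*Transparency.* Suppose that each block has one row or one column. Then $\mathcal T=V$ contains every function of $(\sigma_1,\sigma_2)$. We first prove the following.

**(N)** *If some play chooses $a$ at $I$ and later visits $J$, then $J\subseteq Ia$.*

Choose scores $s\in S_I$ and $s'\in S_J$, each with distinct nonzero values on the actions. Their product lies in $\mathcal T$. By (O), it is orthogonal to the constants and to all other score spaces. So $ss'=f+f'$, with $f\in S_I$ and $f'\in S_J$.

Suppose that $J$ could also be visited after an action $a'\ne a$ at $I$. Then $(s(a)-s(a'))s'(c)=f(a)-f(a')$ for every $c\in\mathcal A(J)$, which is impossible. Thus deviating from the given play to any $a'\ne a$ at $I$ produces a play outside $J$. On that play, the identity reads $f(a')=0$. Since $f$ has mean zero, $f=0$.

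Now $f'=s(a)s'$, so $s(z)s'(z)=s(a)s'(z)$ for every $z\in J$. Hence $z\in Ia$, which proves (N).

By (N), the infostates on any play form a strictly decreasing chain of sets. So every history in $J$ has the same record: the pairs $(I,a)$ with $J\subseteq Ia$, ordered by inclusion. Let $E$ be the smallest such $Ia$, or $\mathcal Z$ if there is none. It remains to show that $J=E$.

The function $\psi=\mathbf 1_J-P(J\mid E)\mathbf 1_E$ lies in $\mathcal T$ and has mean zero. Consider any infostate $K$.

- If $K$ occurs in the record of $J$, its scores are constant on $E$.
- If not, (N) shows that $K$ is contained in one of $J$, $E\setminus J$ and $\mathcal Z\setminus E$. So $\psi$ is constant on $K$.

In both cases $\psi\perp S_K$. Therefore $\psi=0$, and $J=E$. ∎

### B.5 Classification of Game Trees

**Proof of Theorem 1.**

*Transparent trees.* The record tree has one internal node for each infostate, so it has $d$ leaves. Every element of $V$ is a function of the record. Hence the tree is flat, and $V$ consists of all such functions. By (F), $\varphi_{\theta_t}$ assigns to each record the buffer average of $\lambda u$ over its plays.

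These averages are bounded, so $\theta_t$ is bounded and every record is sampled infinitely often. The law of a play given its record does not depend on $\pi$. The strong law of large numbers gives convergence of $\varphi_{\theta_t}$, and (F) gives convergence of $\theta_t$.

*Non-flat trees.* Let $\pi$ be uniform, and work in $L^2(P^\pi)$. The space $V$ is spanned by $\mathcal T_\pi$ and the indicators $\mathbf 1_I$. So some $\mathbf 1_I$ has a nonzero component $\xi$ orthogonal to $\mathcal T_\pi$. Set $\lambda u=-M\chi_I\xi$. Then $(0,\pi)$ is self-consistent, and
$$\ell(I)=-M\|\xi\|^2/P^\pi(I).$$
For large $M$, Theorem 3 shows that training converges with probability zero.

*Flat trees that are not transparent.* By Lemma 5, some block is a rectangle containing a $2\times2$ subrectangle, which we call the *core*. Under uniform play, the conditional law on this block is a product $\alpha_1(\sigma_1)\alpha_2(\sigma_2)$.

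By (F), the fit on the block is an additive regression that uses only the block's data. If this fit is $f_1(\sigma_1)-f_2(\sigma_2)$, the next play in the block has law proportional to $\alpha_1\alpha_2e^{f_1+f_2}$. This follows from $P^\pi=P^{\mathrm{unif}}\exp(\sum_Ik_I)$.

We use a classical fact (see Ben-Tal and Teboulle, 1990). For a linear system of full column rank, every positively weighted least-squares solution lies in the convex hull of the solutions of its nonsingular square subsystems. Fits of a fixed function are therefore bounded uniformly in the weights. In particular, the block is visited infinitely often, and we observe its cell frequencies $\mu$ only at these visits.

Fix a game and a reward scale for which Appendix B.3 gives a trapping set $\mathcal K$ without rest points. Let $U$ be its scaled payoff matrix, placed on the core and extended by zero. Let $P^\circ$ be its next-play map. On the block, set
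$$\lambda u=U+h_1(\sigma_1)-h_2(\sigma_2),\qquad h_i=-\log\alpha_i-M\,\mathbf 1[\sigma_i\text{ is not in the core}].$$
Set $u=0$ elsewhere. Additive terms pass through the regression unchanged. So if $f_1-f_2$ is the fit of $U$ alone, the next-play law $P(\mu)$ is proportional to $e^{f_1+f_2}$ on the core. It carries a further factor of at most $e^{-M}$ on each other cell. Given $\varepsilon>0$, choose $M$ so that $P(\mu)$ puts mass at most $\varepsilon/2$ outside the core, for all $\mu$.

Suppose that $\mu$ has mass at most $\varepsilon$ outside the core, and let $\bar\mu$ be its conditional law on the core. Compare the fit of $U$ under $\mu$ with a bounded additive extension of its fit under $\bar\mu$. Optimality and Pythagoras' theorem show that their squared distance in $L^2(\bar\mu)$ is $O(\varepsilon)$. Hence, along $\dot\mu=P(\mu)-\mu$,
$$\dot{\bar\mu}=\frac{P(\mathrm{core})}{\mu(\mathrm{core})}\big(P(\cdot\mid\mathrm{core})-\bar\mu\big)=P^\circ(\bar\mu)-\bar\mu+O(\sqrt\varepsilon), \tag{13}$$
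uniformly in $M$ and for $\bar\mu$ in compact subsets of the open simplex.

Let $\mathcal K'$ be the set of $\mu$ with $\bar\mu\in\mathcal K$, mass at most $\varepsilon$ outside the core, and all entries at least $m''$. Here $m''>0$ is below the infimum of the entries of $P$, and small enough that $\mathcal K'$ is nonempty. The last two conditions become strict under the flow. For small $\varepsilon$, (13) and Gronwall's inequality show that $\mathcal K'$ satisfies the hypothesis of Lemma 8. Since $|P^\circ(\bar\mu)-\bar\mu|$ is bounded below on $\mathcal K$, (13) also shows that $\mathcal K'$ contains no rest point.

By Lemma 8, the block frequencies visit $\mathcal K'$ infinitely often with positive probability. If training converged, they would converge to a rest point, which would then lie in $\mathcal K'$. So training fails to converge with positive probability. ∎

### B.6 Stability of Gradient Training

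**Proof of Proposition 6.** Uniqueness is Lemma 2. At the rest point, the Jacobian of (2) has the form
$$\begin{pmatrix}-\eta H&-\eta N\\D&-\mathrm{Id}\end{pmatrix},$$
where $H$ is half the Hessian of the loss, $N=\partial_\mu(\frac12\nabla_\theta\mathcal L_\mu)$ and $D=\partial_\theta P^\pi$.

If some $\ell(I)<-1$, then $H$ has a negative eigenvalue by (9). As $\eta\to\infty$, the Jacobian divided by $\eta$ tends to a matrix with a positive eigenvalue. This proves instability.

As $\eta\to0$, the eigenvalues tend to $-1$, except for $d$ of them. These equal $-\eta\varrho+o(\eta)$, where $\varrho$ ranges over the eigenvalues of $H+ND$. That matrix is the Jacobian of the on-policy field
$$\mathbb E_\pi[\delta_\theta\nabla\delta_\theta]=\big(\log Z-\mathcal J,\ -\nabla_1\mathcal J,\ \nabla_2\mathcal J\big),$$
where $\nabla_i$ differentiates in Player $i$'s logits. By (6), its symmetric part at $\theta^*$ is block diagonal. The blocks are $1$ and the players' Fisher information matrices, which are positive definite. So every $\varrho$ has positive real part, which proves stability. ∎

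### B.7 The Jack Is Unlucky in Kuhn Poker

**Proof of Theorem 7.** Put $r=\lambda-1\ge0$, and define
$$\mathrm{sm}(a,c)=\log\frac{e^a+e^c}2,\qquad \mathrm{sig}(L)=\frac1{1+e^{-L}},\qquad D(q)=q\log2q+(1-q)\log2(1-q).$$
By (4), a player whose actions have values $a,c$ chooses the first with probability $\mathrm{sig}(a-c)$ and obtains value $\mathrm{sm}(a,c)$. Facing a bet, a Jack therefore has value $\mathrm{sm}(-\lambda,-2\lambda)$, and a King has value $\mathrm{sm}(-\lambda,2\lambda)$.

Let $Q_{\rm bet}$ and $Q_{\rm check}$ be Player 1's initial action values with the Jack. The luck in question is at most $\max(Q_{\rm bet},Q_{\rm check})-\log Z^*$.

*Checking.* After a check, let $L$ be Player 2's betting logit with the Queen or the King. It is an average, over Player 1's card, of some of the following advantages:

- against a Jack, $-\mathrm{sm}(0,-\lambda)\in[0,\log2]$;
- with a Queen against a King, $-\mathrm{sm}(-2\lambda,\lambda)\in[-0.36-r,0]$;
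- with a King against a Queen who calls with probability $q$, $\lambda q+D(q)\in[0,1.70+r]$.

So $L\in[-0.36-r,\,1.70+r]$. Since $\mathrm{sm}(0,-\lambda)\le-0.37$, the quantity $Q_{\rm check}+\lambda$ is at most an average of values of
$$h(L)=D(\mathrm{sig}(L))-0.37\,\mathrm{sig}(L).$$
We have $h'(L)=(L-0.37)\,\mathrm{sig}'(L)$, so $h$ is maximized at an endpoint of the interval. Also $|h'|\le\frac12$, because $\mathrm{sig}'(L)\le1/(4+L^2)$. Direct evaluation gives $h(-0.36)<-0.13$ and $h(1.70)<-0.04$. Hence
$$Q_{\rm check}\le-1.04-r/2 .$$

*Betting.* Suppose that $Q_{\rm bet}\ge Q_{\rm check}$. Then the Jack bets with probability at least $\frac12$. So Player 2's Queen, facing a bet, assigns probability $\beta\ge\frac13$ to the Jack. Her calling probability $q$ has logit $\lambda(4\beta-1)\in[\frac13,3\lambda]$.

On this range, $\lambda(1-3q)+D(q)$ decreases in $q$. At $q=\mathrm{sig}(\frac13)$ it is at most $-0.747\lambda+0.014$. Since $\mathrm{sm}(-\lambda,2\lambda)\ge2\lambda-\log2$,
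$$Q_{\rm bet}\le\tfrac12(-0.747\lambda+0.014-2\lambda+0.694)\le-1.01-r .$$
In all cases, therefore, $\max(Q_{\rm bet},Q_{\rm check})\le-1.01-r/2$.

*The value.* Let $\hat\pi_1$ bet with probability $\frac12$ on every card, and call with probabilities $\frac14,\frac12,1$ on $\mathsf J,\mathsf Q,\mathsf K$. Each of Player 2's six infostates then has probability $\frac16$ and a uniform posterior. At $\lambda=1$, her optimal regularized values are as follows, to three decimals.

| Card | Facing a bet | After a check |
|---|---|---|
| $\mathsf J$ | $\mathrm{sm}(-1,-2)=-1.380$ | $\mathrm{sm}(-1,-0.903)=-0.951$ |
| $\mathsf Q$ | $\mathrm{sm}(-1,0)=-0.380$ | $\mathrm{sm}(0,0.037)=0.019$ |
| $\mathsf K$ | $\mathrm{sm}(-1,2)=1.355$ | $\mathrm{sm}(1,1.440)=1.244$ |

In the last column, a bet earns her $\frac54+D(\frac14)$ against a Jack and $\log2-2$ against a King. Against a Queen, it earns $-\frac12$ with the Jack and $\frac32$ with the King.

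The six values sum to less than $-0.09$. So at $\lambda=1$ we have $\mathcal J(\hat\pi_1,\pi_2)\ge0$ for every $\pi_2$. Her unregularized best-response values are $-1,0,2$ and $-1,0,\frac{11}8$, with mean $\frac{11}{48}<\frac14$. Raising the reward scale from $1$ to $\lambda$ adds $r\,\mathbb Eu$ to $\mathcal J$. Hence (6) gives $\log Z^*\ge\mathcal J(\hat\pi_1,\pi_2^*)\ge-r/4$.

The luck is therefore at most $-1.01-r/4<-1$, and Theorem 3 applies. ∎
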